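# UNCONDITIONAL SUBSPACES WITHOUT COTYPE: A THRESHOLD AT THE CUBE ROOT OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For $\alpha<1/3$ and $n$ large, we show that every $n$-dimensional real normed space contains a basic sequence of length $n^\alpha$ with unconditional constant $O((\log\log n)^2)$. The exponent is optimal: for $\alpha>1/3$ there are spaces in which every such sequence has constant at least a positive power of $\log n$. In particular, the classical upper bound $\sqrt n$ on the guaranteed length of a uniformly unconditional sequence is not sharp. For $2/5<\alpha<1/2$ the best constant is $\log n$, up to a factor of order $\log\log n$.

## 1. Introduction

Our starting point is an embedding result of Mendelson and Tomczak-Jaegermann [MT, Corollary 1.3]. Recall that a normed space has cotype $q$ with constant $\beta$ if $(\sum\|x_i\|^q)^{1/q}\le\beta\,\mathbb E\|\sum\varepsilon_ix_i\|$ for all finite sequences, the $\varepsilon_i$ being independent random signs.

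THEOREM 1.1: *Let $E=(\mathbb R^n,\|\cdot\|)$ be in John's position and have cotype $q$ with constant $\beta$. If $m\le cn^{2/q}/(q\beta^2)$, then with high probability $m$ random sign vectors span a subspace on which $\|\cdot\|$ is equivalent to a multiple of the Euclidean norm, with constants depending only on $q$ and $\beta$.*

The exponent $2/q$ goes back to [FLM]. It tends to $0$ as the cotype is lost, and for Euclidean subspaces this is unavoidable. However, in [MT] cotype serves only to identify the mean around which the norm concentrates. For independent symmetric random vectors in any space, that mean is unchanged when the coefficients change signs. This suggests asking how long an *unconditional* sequence can be found with no assumption on the space.

Nonzero vectors $y_1,\dots,y_m$ are **$K$-unconditional** if $\|\sum\pm a_jy_j\|\le K\|\sum a_jy_j\|$ for all scalars and all signs. Let $u(n,m)$ be the infimum of those $K$ for which every $n$-dimensional real normed space contains a $K$-unconditional sequence of length at least $m$. It is nondecreasing in $m$.

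Such questions were studied by Amir and Milman [AmM] and by Gowers [Go1, Go2]. They found almost symmetric sequences of polynomial length under hypotheses such as equivalence to an $\ell_p$ basis or power growth of Rademacher averages. For arbitrary spaces, the best published estimate we know comes from the theorem of Alon and Milman [AlM], which gives an almost isometric copy of $\ell_2^m$ or of $\ell_\infty^m$ with $m=\exp(c\sqrt{\log n})$. The recent papers [KN, KM] treat the dependence on the distortion in logarithmic dimension. In the other direction, the examples of Figiel and Johnson [FJ] (see also [FKP]) show that $u(n,n^\alpha)$ grows like a power of $n$ when $\alpha>1/2$.

Our main result is that there is another threshold, and that it lies at $1/3$.

THEOREM 1.2: (a) *If $0<\alpha<1/3$ and $n\ge n_0(\alpha)$, then*
$$u(n,n^\alpha)\le C(\log\log n)^2,$$
*where $C$ is an absolute constant.*

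(b) *If $k\ge1$ is an integer, $\frac{k+1}{3k+2}<\alpha\le1$ and $n\ge n_0(\alpha,k)$, then*
$$u(n,n^\alpha)\ge c(\alpha,k)\Big(\frac{\log n}{\log\log n}\Big)^{1/k}.$$

Part (b) applies to every $\alpha>1/3$. Thus, for each fixed $K$, there are $n$-dimensional spaces in which $K$-unconditional sequences have length at most $n^{1/3+o(1)}$. Between the two thresholds the growth is indeed only logarithmic.

THEOREM 1.3: *If $0<\alpha<1/2$ and $n\ge n_0(\alpha)$, then $u(n,n^\alpha)\le C(\alpha)\log n$.*

Together with the case $k=1$ of Theorem 1.2(b), this determines $u(n,n^\alpha)$ for $2/5<\alpha<1/2$ up to a factor of order $\log\log n$.

We do not know whether $(\log\log n)^2$ can be replaced by a constant in part (a). Under the hypothesis of Theorem 1.1 it can, and the exponent does not depend on $q$.

COROLLARY 1.4: *Let $2\le q<\infty$, $0<\alpha<1/3$ and $n\ge n_0(\alpha,q,\beta)$. Every $n$-dimensional space of cotype $q$ with constant $\beta$ contains a $3$-unconditional sequence of length at least $n^\alpha$.*

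As in Theorem 1.1, the vectors in part (a) are chosen from independent copies of one random vector, but now its law is adapted to the norm. A functional norming a partial sum is independent of the remaining vectors. We control its small coordinates by a subgaussian estimate and its large coordinates by an extremal choice of the law. For part (b) we equip a Kashin subspace with a norm built on a finite random version of the Maurey–Rosenthal coding [MR].

We write $|\cdot|$ for the Euclidean norm and for cardinality, $[d]=\{1,\dots,d\}$, and $1_A$ for the indicator vector of $A$. For a vector $b$ and a set $B$, put $b(B)=\sum_{i\in B}b_i$. Inequalities between vectors hold coordinatewise. A *norming functional* of $x$ is an $f$ in the dual unit ball with $f(x)=\|x\|$, chosen by a fixed rule. The letters $c,C$ denote positive absolute constants that may vary.

## 2. Preliminaries - Random sets

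We use Chernoff's inequality in the following form. If $X_k$ are independent with values in $[0,v]$, then for $x>0$,
$$\mathbb P\Big(\sum X_k\ge x\Big)\le\Big(\frac{e\sum\mathbb EX_k}{x}\Big)^{x/v}.\tag{2.1}$$

All random objects below take finitely many values. We denote entropy, relative entropy and mutual information by $H$, $D(\cdot\|\cdot)$ and $I$. The Gibbs variational principle states that
$$\log\mathbb E_\mu e^Z=\max_{\nu\ll\mu}\big(\mathbb E_\nu Z-D(\nu\|\mu)\big).\tag{2.2}$$

In Sections 2 and 3, $d$ is a large integer and $L=\log d$. For $x\in[0,1]$ one has $x\log(1/x)\le3Lx+d^{-3}$. By subadditivity of entropy, every random set $V\subset[d]$ therefore satisfies
$$H(V)\le4L\,\mathbb E|V|+1/d.\tag{2.3}$$

The next definition is a variant of Talagrand's notion of a spread measure [Ta].

*Definition 2.1:* Fix $r\ge1$ and $\delta>0$. A random subset $U$ of $J\subset[d]$ is *spread in $J$* if $|U|\le r$ and
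$$\mathbb E\exp|U\cap B|\le\exp(\delta|B|)\qquad\text{for all }B\subset[d].$$

Suppose that $U$ is spread and that the set $B$ is a function of a random variable $W$. Applying (2.2) to the conditional laws of $U$ given $W$, we get
$$\mathbb E|U\cap B|\le I(U;W)+\delta\,\mathbb E|B|.\tag{2.4}$$

After a little information about a random set is revealed, its linear statistics concentrate almost as if its points were independent. The following form of this principle is related to the decompositions of Austin [Au] and Eldan [El].

Let $\mathcal T\subset(0,1)$ be finite. Put $\lambda=16(|\mathcal T|+3)$, and for $a\in[0,1]$ let $\tau(a)$ be the least element of $\mathcal T\cup\{1\}$ that is at least $a$.

LEMMA 2.2: *Every random set $V\subset[d]$ can be coupled with a random variable $W$ so that $I(V;W)\le(\mathbb E|V|+1/d)/16$ and, with $a=\mathbb E(1_V|W)$,*
$$\mathbb E\big(e^{|V\cap B|/\lambda}\,\big|\,W\big)\le\exp\Big(\frac1\lambda\sum_{i\in B}\tau(a_i)\Big)\qquad\text{for all }B\subset[d],\tag{2.5}$$
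$$\mathbb E\big(e^{\langle\theta,1_V-a\rangle}\,\big|\,W\big)\le\exp\Big(\lambda L\sum_ia_i\theta_i^2\Big)\qquad\text{if }\|\theta\|_\infty\le\frac1{\lambda L}.\tag{2.6}$$

*Proof.* Consider the convex function
$$\Phi(x)=L^{-1}x\log x+\sum_{\tau\in\mathcal T}(x-\tau)_+,\qquad 0\le x\le1.$$
For a law $\nu$ on subsets of $[d]$, let $x_i(\nu)$ be the probability that the set contains $i$, and put $\Psi(\nu)=\sum_i\Phi(x_i(\nu))+\lambda H(\nu)$.

Let $\mu$ be the law of $V$. Among its finite convex decompositions $\mu=\sum p_w\mu_w$, choose one that maximizes $\sum p_w\Psi(\mu_w)$. A maximizer exists because the convex hull of the graph of $\Psi$ is compact. Let $W$ be the label of the component. Comparison with the trivial decomposition gives
$$\lambda I(V;W)\le\sum_wp_w\sum_i\Phi(x_i(\mu_w))-\sum_i\Phi(x_i(\mu))\le(|\mathcal T|+3)(\mathbb E|V|+1/d),$$
since $-3x-d^{-3}\le\Phi(x)\le|\mathcal T|x$.

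Fix $w$ with $p_w>0$ and $\nu\ll\mu_w$. Write $a_i=x_i(\mu_w)$ and $x_i=x_i(\nu)$. If $a_i=0$ then $x_i=0$, and we ignore such coordinates. For small $t>0$, the measure $\nu_t=(\mu_w-t\nu)/(1-t)$ is a probability, and maximality gives
$$t\Psi(\nu)+(1-t)\Psi(\nu_t)\le\Psi(\mu_w).$$
Let $\Phi'$ be the left derivative. By convexity,
$$(1-t)\big(\Phi(x_i(\nu_t))-\Phi(a_i)\big)\ge t\Phi'(a_i)(a_i-x_i).$$
Also, $tH(\nu)+(1-t)H(\nu_t)-H(\mu_w)=-tD(\nu\|\mu_w)+O(t^2)$. Dividing by $t$ and letting $t\to0$, we obtain
$$\sum_i\big(\Phi(x_i)-\Phi(a_i)-\Phi'(a_i)(x_i-a_i)\big)\le\lambda D(\nu\|\mu_w).$$
Each convex summand of $\Phi$ makes a nonnegative contribution on the left. Hence
$$\sum_i(x_i-\tau(a_i))_+\le\lambda D(\nu\|\mu_w),\qquad\sum_i\Big(x_i\log\frac{x_i}{a_i}-x_i+a_i\Big)\le\lambda L\,D(\nu\|\mu_w).$$
The first inequality and (2.2) give (2.5). For (2.6), use the second, (2.2), and
$$v(x-a)-\Big(x\log\frac xa-x+a\Big)\le a(e^v-1-v)\le av^2\qquad(|v|\le1)$$
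with $v=\lambda L\theta_i$. ∎

Expanding (2.6) at $\theta=0$ shows that for every $f\in\mathbb R^d$,
$$\mathbb E\big(\langle f,1_V-a\rangle^2\,\big|\,W\big)\le2\lambda L\sum_ia_if_i^2.\tag{2.7}$$

## 3. The embedding results

By the Dvoretzky–Rogers lemma (see [MS, Chapter 3]), every $n$-dimensional normed space has a subspace isometric to $(\mathbb R^d,\|\cdot\|)$, where $d=\lfloor n/2\rfloor$ and
$$\|x\|\le|x|\quad\text{for all }x,\qquad\|e_i\|\ge1/4\quad\text{for all }i.$$
We work in this space. Every $f$ in its dual unit ball satisfies $|f|\le1$.

Fix $0<\eta<1/9$, and let $d$ be sufficiently large in terms of $\eta$. Set
$$M=\lfloor d^{1/3-\eta}\rfloor,\qquad r=\lceil ML^2\rceil,\qquad\delta=d^{-1/3},\qquad g=\lceil2\log_2L\rceil.$$
Note that $\delta r\le2L^2d^{-\eta}$, which is smaller than any fixed power of $1/L$. In Lemma 2.2 we take
$$\mathcal T=\{16\delta2^{-j}:0\le j\le\lceil\log_2L\rceil\}\cup\{16\delta d^{-j\eta}:1\le j\le\lceil1/\eta\rceil\}.$$
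Then $\lambda$ and $g$ both lie between $c\log\log d$ and $C\log\log d$. For $0\le a\le16\delta$,
$$\tau(a)\le2a+16\delta/L\qquad\text{and}\qquad\tau(a)\le d^\eta a+16\delta/d.\tag{3.1}$$

The proof of Theorem 1.2(a) uses three lemmas. The first selects a spread set with nearly maximal norm and small marginals. Let $G(J)$ be the largest $t$ such that some $U$ spread in $J$ satisfies $\mathbb P(\|1_U\|\ge t)\ge1/4$.

LEMMA 3.1: *There are $J\subset[d]$ with $G:=G(J)\ge1/4$, and $U$ spread in $J$, such that*
$$\mathbb P(\|1_U\|\ge G/2)\ge1/4,\qquad\mathbb P(i\in U)\le4rL/d\quad\text{for all }i.$$

*Proof.* If $|J|\ge d/2$, a uniform random singleton is spread in $J$, so $1/4\le G(J)\le\sqrt r$. Start with $J=[d]$. Whenever deleting at most $d/(4L)$ points reduces $G(J)$ by a factor greater than $2$, delete them. During the first $2L$ steps we have $|J|\ge d/2$, and $\log_2(4\sqrt r)<L$. So the procedure stops, with $|J|\ge d/2$.

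The laws of sets spread in $J$ with $\mathbb P(\|1_U\|\ge G/2)\ge1/4$ form a compact convex family. Given a probability vector $(p_i)$, at most $d/(4L)$ of its coordinates exceed $4L/d$. By the stopping rule, some member of the family avoids them, and then $\sum_ip_i\mathbb P(i\in U)\le4rL/d$. The minimax theorem finishes the proof. ∎

We keep $J$, $G$ and $U$ fixed. Next we turn $U$ into a martingale without losing much of its norm.

LEMMA 3.2: *There are a random set $V\subset J$ and random vectors $z,b$ such that, with $y=1_V-z$:*

1. *$0\le z\le b\le48\delta$, and for all $i$, $\mathbb P(i\in V)\le4rL/d$ and $\mathbb Eb_i\le5rLd^{\eta-1}$;*
2. *$\mathbb E\exp\big((|V\cap B|-b(B))/\lambda\big)\le1$ for all $B\subset[d]$;*
3. *$\mathbb E\exp\big(\langle\theta,y\rangle-\lambda L\sum_ib_i\theta_i^2\big)\le1$ if $\|\theta\|_\infty\le1/(\lambda L)$;*
4. *$\mathbb E\langle f,y\rangle^2\le8\lambda L^2r|f|^2/d$ for all $f\in\mathbb R^d$;*
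5. *$\mathbb P\big(\|y\|\ge G/(200g)\big)\ge1/(128g)$.*

*Proof.* Take a norming functional of $1_U$, and let $F$ be its largest multiple by a number in $[0,1]$ for which $\sum_{i\in U}(F_i)_+\le G$. This sum is at least $\min(G,\|1_U\|)$, so its expectation is at least $G/8$.

Consider the sets $\{i\in U:2^{-j-1}<F_i\le2^{-j}\}$ for $0\le j\le L$. The other points of $U$ contribute at most $r2^{-L}\le G/16$ to the sum. By retaining a suitable residue class of $j$ modulo $g$, we get disjoint sets $V_1,\dots,V_h\subset U$ with $h\le L$, and numbers $w_l\le1$ with $w_{l+1}\le w_l/L^2$. They satisfy $F_i\ge w_l/2$ on $V_l$, and
$$\Gamma:=\sum_lw_ls_l\ge\frac G{16g},\qquad\text{where }s_l=\mathbb E|V_l|.$$

We reveal these sets in order. Put $P_{l-1}=(W_1,V_1,\dots,W_{l-1},V_{l-1})$. Construct $W_l$ by applying Lemma 2.2 to the conditional law of $V_l$ given $P_{l-1}$, and draw it independently of $U$ given $(P_{l-1},V_l)$. Define
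$$a_l=\mathbb E(1_{V_l}|P_{l-1},W_l),\qquad B_l=\{i:a_1(i)+\dots+a_l(i)>16\delta\},$$
and, with coordinatewise operations,
$$V=\bigcup_l(V_l\setminus B_l),\qquad z=\sum_l1_{B_l^c}\,a_l,\qquad b=\sum_l1_{B_l^c}\,\tau(a_l).$$

The sets $B_l$ increase, so $z\le16\delta$. Also $\sum_l\mathbb Ea_l(i)\le\mathbb P(i\in U)\le4rL/d$. Together with (3.1), this gives (1).

Both $a_l$ and $B_l$ are functions of $(P_{l-1},W_l)$. Thus $y=\sum_l1_{B_l^c}(1_{V_l}-a_l)$ is a sum of martingale differences. Assertions (2), (3) and (4) follow from (2.5), (2.6) and (2.7) by successive conditioning.

For (5) we bound the discarded part. Since $V_j$ is a function of $U$, the construction gives $I(U;W_j,V_j|P_{j-1})=H(V_j|P_{j-1})$ and $I(U;W_l|P_{l-1})=I(V_l;W_l|P_{l-1})$. By the chain rule, (2.3) and Lemma 2.2,
$$I(U;P_{l-1},W_l)\le\sum_{j<l}(4Ls_j+1/d)+(s_l+1/d)/16.$$
Markov's inequality gives $\delta\,\mathbb E|B_l|\le(s_1+\dots+s_l)/16$. Hence, by (2.4),
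$$\mathbb E|V_l\cap B_l|\le\frac{s_l}8+5L\sum_{j<l}s_j+\frac Ld.$$
The rapid decay of the weights now yields
$$\sum_lw_l\,\mathbb E|V_l\cap B_l|\le\frac\Gamma8+\frac{10\Gamma}L+\frac{2L}d\le\frac\Gamma2.$$
Therefore $\mathbb EF(1_V)\ge\Gamma/4\ge G/(64g)$. As $0\le F(1_V)\le G$, we have $\|1_V\|\ge G/(128g)$ with probability at least $1/(128g)$. Finally,
$$\|z\|^2\le\|z\|_\infty\|z\|_1\le16\delta Lr,$$
which is negligible compared with $(G/g)^2$. This proves (5). ∎

From now on, $(V^k,z^k,b^k,y_k)$, $k\le M$, are independent copies of $(V,z,b,y)$. Put $Y=\sum_k1_{V^k}$ and
$$\Omega=\Big\{\sum_kb^k\le\lambda\delta\ \text{ and }\ Y\le15\Big\}.$$
For each $i$ we have $\sum_k\mathbb Eb_i^k\le10L^3d^{-\eta}\delta$ and $\mathbb EY_i\le d^{-1/3}$. Since $\lambda\to\infty$ with $d$, inequality (2.1) gives $\mathbb P(\Omega^c)\le2d^{-4}$.

The extremality of $G$ enters in the third lemma. Let $\varphi$ be the maximum of $\sum_{i\in R}|f_i|$ over all $f$ in the dual unit ball and all $R\subset\bigcup_kV^k$ with $|R|\le r$.

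LEMMA 3.3: $\mathbb P(\Omega\cap\{\varphi>400\lambda G\})\le3/8$.

*Proof.* As functions of the sample, choose $f$ and $R$ as above with $f_i\ge0$ on $R$ and $f(1_R)\ge\varphi/2$. On $\Omega$, form $R'$ by retaining each point of $R$ independently with probability $1/(4\lambda)$. Off $\Omega$, let $R'=\emptyset$.

By Lemma 3.2(2), $\mathbb E1_\Omega e^{Y(B)/\lambda}\le e^{\delta|B|}$. For nonempty $B$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{|R'\cap B|}\le\mathbb P(\Omega^c)+\mathbb E1_\Omega e^{Y(B)/(2\lambda)}\le2d^{-4}+e^{\delta|B|/2}\le e^{\delta|B|}.$$
So $R'$ is spread in $J$.

Condition on a sample in $\Omega$ with $\varphi>400\lambda G$. Then $f(1_{R'})$ has mean at least $50G\ge12$, and its variance is at most its mean. By Chebyshev's inequality, $\|1_{R'}\|\ge25G$ with conditional probability at least $2/3$. But $\mathbb P(\|1_{R'}\|\ge25G)<1/4$ by the definition of $G$. ∎

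THEOREM 3.4: *There are a realization of $(y_k)$ and a set $\mathcal I\subset[M]$ with $|\mathcal I|\ge M/L$ such that, for all $a\in\mathbb R^{\mathcal I}$ and $S\subset\mathcal I$,*
$$\Big\|\sum_{k\in S}a_ky_k\Big\|\le\Big\|\sum_{k\in\mathcal I}a_ky_k\Big\|+C\lambda G\|a\|_\infty,\tag{3.2}$$
$$\Big\|\sum_{k\in\mathcal I}a_ky_k\Big\|\ge\frac G{400g}\|a\|_\infty.\tag{3.3}$$

*Proof.* Let $\mathcal N=[-1,1]^M\cap d^{-1}\mathbb Z^M$. For $t\in\mathcal N$, let $f_t$ be a norming functional of $\sum t_ky_k$, and put $A=\{k:t_k=0\}$. Condition on the copies with indices outside $A$. This fixes $f_t$ and leaves the law of the other copies unchanged. Write $f_t=f'+f''$, where $f'$ is the restriction of $f_t$ to
$$B=\{i:|(f_t)_i|>1/(rL^3)\}.$$
Since $|f_t|\le1$, we have $|B|\le r^2L^6$ and $\|f'\|_1\le rL^3$.

By Lemma 3.2(2),
$$\mathbb P\Big(\Omega\cap\Big\{\sum_{k\in A}|V^k\cap B|>r\Big\}\Big)\le e^{\delta|B|-r/\lambda}\le e^{-r/(2\lambda)}.$$
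On the rest of $\Omega$, at most $r$ points of $B$ are covered by the sets $V^k$, $k\in A$, and each is covered at most $15$ times. There we have
$$\sum_{k\in A}|f'(y_k)|\le15\varphi+\lambda\delta\|f'\|_1\le15\varphi+1.$$

For $f''$, apply Lemma 3.2(3) with $\theta=\pm rLf''$. This is allowed because $\|\theta\|_\infty\le L^{-2}$. On $\Omega$, the quadratic terms add up to at most $\lambda^2L^3\delta r^2\le r$. Summing over the choices of signs,
$$\mathbb P\Big(\Omega\cap\Big\{\sum_{k\in A}|f''(y_k)|>1\Big\}\Big)\le2^Me^{r-rL}.$$

We have $|\mathcal N|\le(3d)^M$ and $r\ge ML^2$, so these probabilities have sum $o(1)$ over $t\in\mathcal N$. By Lemma 3.3, with probability at least $1/2$,
$$\sum_{k:\,t_k=0}|f_t(y_k)|\le C\lambda G\qquad\text{for all }t\in\mathcal N.\tag{3.4}$$

Assume (3.4). Let $a\in\mathbb R^M$ with $\|a\|_\infty=1$, and let $S\subset[M]$. Obtain $t\in\mathcal N$ by rounding $a1_S$ towards zero. Since $\|y_k\|\le\sqrt r+1$, any sum of rounding errors has norm at most $1$. Consequently,
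$$f_t\Big(\sum_ka_ky_k\Big)\ge\Big\|\sum_{k\in S}a_ky_k\Big\|-2-C\lambda G.$$
As $G\ge1/4$, this proves (3.2) for every choice of $\mathcal I$.

Now let $f_j$ be a norming functional of $y_j$. By independence and Lemma 3.2(4),
$$\mathbb E\sum_{k\ne j}|f_j(y_k)|\le M(8\lambda L^2r/d)^{1/2}\le d^{-\eta}.$$
Let $\mathcal I$ consist of the indices $j$ with
$$\|y_j\|\ge\frac G{200g}\qquad\text{and}\qquad\sum_{k\ne j}|f_j(y_k)|\le\frac G{400g}.$$
By Lemma 3.2(5), with probability $1-o(1)$ at least $M/(200g)$ indices meet the first condition. The expected number violating the second is at most $1600gMd^{-\eta}$. So $|\mathcal I|\ge M/L$ with probability $1-o(1)$. To get (3.3), apply $f_j$ for an index with $|a_j|=\|a\|_\infty$. ∎

*Proof of Theorem 1.2(a).* Choose $\eta$ with $\alpha<1/3-3\eta$. Then $M/L\ge n^\alpha$ for large $n$. By (3.2) and (3.3), every coordinate projection of $(y_k)_{k\in\mathcal I}$ has norm at most $C\lambda g\le C(\log\log n)^2$. A change of signs is the difference of two such projections. ∎

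*Proof of Corollary 1.4.* With the same $\eta$, choose at least $n^\alpha$ disjoint subsets of $\mathcal I$ of size $\lfloor d^\eta\rfloor$. By cotype and (3.3), each supports a signed sum $x_j$ of the $y_k$ with
$$\|x_j\|\ge\frac{\lfloor d^\eta\rfloor^{1/q}G}{400g\beta}\ge L\lambda G.$$
Inequality (3.2) holds for $(x_j)$ as well. Taking $S$ to be a singleton in it gives $\|\sum a_jx_j\|\ge(L-C)\lambda G\|a\|_\infty$. Substituting this into (3.2), we see that the coordinate projections of $(x_j)$ have norm $1+o(1)$. ∎

For Theorem 1.3 it is enough to sample the Dvoretzky–Rogers basis, in the tradition of [AlM]. The point is that a functional determined by $s$ of the sampled vectors is large on fewer than $s$ of the others.

*Proof of Theorem 1.3.* In this proof, choose $\eta>0$ with $\alpha<1/2-\eta$, and put $M=\lfloor d^{1/2-\eta}\rfloor$ and $\varepsilon=L^{-2}$. Let $x_1,\dots,x_M$ be independent and uniform in $\{e_1,\dots,e_d\}$, and set
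$$\mathcal A=\{0\}\cup\{\pm(1-\varepsilon)^j:0\le j\le L^3\}.$$
For $S\subset[M]$ with $|S|=s\ge1$ and $t\in\mathcal A^S$, let $f$ be a norming functional of $\sum_St_kx_k$. Put
$$R=\{k\notin S:|f(x_k)|>1/(sL^4)\}.$$
We claim that, with positive probability, every pair $(S,t)$ satisfies
$$|R|\le(1-\eta)s,\qquad\sum_{k\notin S\cup R}|f(x_k)|\le\varepsilon.\tag{3.5}$$

Condition on $(x_k)_{k\in S}$. Since $|f|\le1$, the two quantities in (3.5) have means at most $Ms^2L^8/d$ and $M/\sqrt d$. By (2.1), the probabilities of failure are at most
$$\big(6L^8(s/M)d^{-2\eta}\big)^{(1-\eta)s}\qquad\text{and}\qquad e^{-sL^2}.$$
For each $s$ there are at most $(3eL^3M/s)^s$ pairs. The total probability of failure is thus at most $2\sum_{s\ge1}(L^{12}d^{-\eta/2})^s<1$, which proves the claim.

Fix a realization satisfying (3.5), and let $\|a\|_\infty=1$. Write $x=\sum a_kx_k$, $x_S=\sum_Sa_kx_k$, and $\psi(v)=\max_{|S|\le v}\|x_S\|$. Note that $\psi(M)\ge1/4$.

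Given $S$, choose $t\in\mathcal A^S$ with $|a_k-t_k|\le\varepsilon|a_k|+2/d$. By convexity,
$$\Big\|x_S-\sum_St_kx_k\Big\|\le2\varepsilon\psi(M)+2M/d\le3\varepsilon\psi(M).$$
For the corresponding $f$ and $R$,
$$\|x_S\|\le f(x_S)+6\varepsilon\psi(M)\le\|x\|+\|x_R\|+10\varepsilon\psi(M).$$
Therefore $\psi(v)\le\psi((1-\eta)v)+\|x\|+10\varepsilon\psi(M)$. Starting from $v=M$, the argument drops below $1$ after at most $L/\eta$ iterations, and there $\psi=0$. Absorbing the last term, we obtain $\psi(M)\le2L\|x\|/\eta$. So $(x_k)$ is $(4L/\eta)$-unconditional. ∎

## 4. The example

We now prove Theorem 1.2(b). By monotonicity we may assume $\alpha<1/2$. Define $\gamma>0$ by
$$10\gamma=\alpha-(1-2\alpha)(1+1/k).$$
In this section $N=2n$ and $L=\log N$, and $n$ is large in terms of $\alpha$ and $k$. Set
$$\sigma=\lceil N^{(1-2\alpha+\gamma)/k}\rceil,\qquad s=\lceil\sigma^kN^\gamma\rceil,\qquad\Delta=\lceil4L^2\rceil,\qquad s_l=s\Delta^{l-1}.$$
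Let $K$ be the largest integer with $\Delta^{K^k}\le N^\gamma$. Then
$$c(\alpha,k)\frac L{\log L}\le K^k\le L,\qquad\sum_{l\le K^k}s_l\le sN^\gamma,\qquad s\sigma\le2^{k+2}N^{\alpha-7\gamma}.\tag{4.1}$$

A *string* of length $l\le K^k$ is a sequence $\pi=(S_1,\dots,S_l)$ of subsets of $[N]$ with $|S_j|=s_j$.

LEMMA 4.1: *One can assign a set $\Lambda_p(\pi)\subset[N]$ to each $p\in[k]$ and each string $\pi$, with $\Lambda_p(\emptyset)=[N]$, so that for all $p$ and all $Q\subset[N]$:*

1. *If $|Q|\ge sN^{4\gamma}\sigma^p$, at most $N$ strings satisfy $|\Lambda_p(\pi)\cap Q|<2sN^\gamma$.*
2. *If $|Q|\le sN^\gamma\sigma^p$, at most $N$ strings $\pi=(S_1,\dots,S_{l-1})$, with $2\le l\le K^k$, satisfy $|\Lambda_p(\pi)\cap Q|\ge s_l/L$.*

*Proof.* For nonempty $\pi$, put each point into $\Lambda_p(\pi)$ with probability $N^{-2\gamma}\sigma^{-p}$, all choices being independent. Fix $p$ and $Q$.

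In (1), the intersection has mean at least $sN^{2\gamma}$, so a given string is exceptional with probability at most $\exp(-sN^{2\gamma}/8)$. There are at most $(L+1)\exp(LsN^\gamma)$ strings.

In (2), a given string of length $l-1$ is exceptional with probability at most $e^{-s_l/L}$, by (2.1). There are at most $N^{2s_{l-1}}\le e^{s_l/(2L)}$ such strings.

In both cases the expected number of exceptional strings is at most $e^{-2}$. By independence, there are $N$ or more with probability at most $e^{-2N}$. A union bound over $p$ and the $2^N$ sets $Q$ completes the proof. ∎

To a string $\pi=(S_1,\dots,S_l)$ associate the functional $f_\pi=\sum_{j\le l}s_j^{-1}1_{S_j}$. We say that $f_\pi$ has *type $p$* if $l=K^p$ and $S_j\subset\Lambda_p(S_1,\dots,S_{j-1})$ for every $j$. Define a norm on $\mathbb R^N$ by
$$\|x\|=\max\big(\|x\|_\infty,\ \max\{|f(x)|:f\text{ has type }p\text{ for some }p\in[k]\}\big).$$
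Then $\|x\|_\infty\le\|x\|\le L\|x\|_\infty$.

By Kashin's theorem [Ka], $\mathbb R^N$ has an $n$-dimensional subspace $E$ on which $\|x\|_1\ge c\sqrt N|x|$. Our space is $(E,\|\cdot\|)$.

*Proof of Theorem 1.2(b).* Let $y_1,\dots,y_m\in E$ with $m\ge n^\alpha$. We show that their unconditional constant is at least $\gamma K/60$. We may assume that they are $L$-unconditional and that $\|y_j\|_\infty=1$.

*Step 1: the vectors are essentially sparse.* Let $T=\max_i\sum_j|y_j(i)|$. By unconditionality and the subgaussian maximal inequality,
$$T=\max_\pm\Big\|\sum\pm y_j\Big\|_\infty\le L^2\,\mathbb E\Big\|\sum\varepsilon_jy_j\Big\|_\infty\le L^2\sqrt{3LT}.$$
So $T\le3L^5$. At least half of the vectors have $\|y_j\|_1\le2NT/m$, and by the choice of $E$ these satisfy
$$|y_j|\le C\sqrt N\,T/m.\tag{4.2}$$
Let $y_j^*$ be the decreasing rearrangement of $(|y_j(i)|)_i$. For these vectors, $y_j^*(\sigma^k)\le|y_j|\sigma^{-k/2}\le1/L$.

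The numbers $A_j=\max_{p\in[k]}K^py_j^*(\sigma^{p-1})$ lie in $[K,L]$. By the pigeonhole principle, there are $p\in[k]$, $A\ge K$ and a set $\mathcal I$ of at least $m/L$ of the above indices such that, for $j\in\mathcal I$, the maximum is attained at $p$ and $A\le A_j\le2A$. Then
$$y_j^*(\sigma^q)\le t_q:=2AK^{-q-1}\qquad(j\in\mathcal I,\ q\in[k]).\tag{4.3}$$
For $q<k$ this follows from the definition of $A_j$. For $q=k$ it holds because every $t_q$ is at least $1/L$.

Put $a=AK^{-p}\ge1/L$. Replacing $y_j$ by $-y_j$ if necessary, we find for each $j\in\mathcal I$ a set $Q_j$ of at least $\sigma^{p-1}/2$ coordinates on which $y_j\ge a$.

*Step 2: a nearly disjoint subsequence.* Form $\mathcal J$ by retaining each element of $\mathcal I$ independently with probability $N^{-\gamma}$. Put $C_1=6/\gamma$. By (2.1), with probability at least $1-N^{-2}$,
$$\sum_{j\in\mathcal J}\min(|y_j(i)|,t)\le C_1t\qquad\text{for all }i\in[N]\tag{4.4}$$
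holds for $t=1/L$. It then holds for every $t\ge1/L$, since $\min(x,t)/t$ is nonincreasing in $t$.

Call $i$ a *private coordinate* of $j\in\mathcal J$ if $i\in Q_j$ and $\sum_{j'\in\mathcal J\setminus\{j\}}|y_{j'}(i)|\le a/2$. No coordinate is private for two indices. Given $j\in\mathcal J$, a point of $Q_j$ fails to be private with probability at most $2LTN^{-\gamma}\le1/2$.

Thus the set $Q$ of all private coordinates has expected size at least $|\mathcal I|N^{-\gamma}\sigma^{p-1}/4$. Since $|Q|\le N$, we can fix $\mathcal J$ so that (4.4) holds and, using (4.1),
$$|Q|\ge\frac{N^{\alpha-\gamma}\sigma^{p-1}}{10L}\ge sN^{4\gamma}\sigma^p.$$

*Step 3: a large sum.* Call a string *rich* if $|\Lambda_p(\pi)\cap Q|\ge2sN^\gamma$. The empty string is rich. A rich string of length $l-1<K^p$ has at least $\binom{2s_l}{s_l}>N$ extensions by a set $S_l\subset\Lambda_p(\pi)\cap Q$. By Lemma 4.1(1), one of them is rich.

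We thus obtain a functional $f$ of type $p$ supported in $Q$. Let $\mathcal J_0$ be the set of indices that have a private coordinate in its support. Then $|\mathcal J_0|\le sN^\gamma$, and $\sum_{j\in\mathcal J_0}y_j\ge a/2$ on the support of $f$. Hence
$$\Big\|\sum_{j\in\mathcal J_0}y_j\Big\|\ge K^pa/2=A/2.\tag{4.5}$$

*Step 4: a small sum.* For $q\in[k]$, let $y_j^q$ be the restriction of $y_j$ to $\sigma^q$ coordinates of largest absolute value. Let $Z_q$ be the union of the supports of the $y_j^q$, $j\in\mathcal J_0$, so that $|Z_q|\le sN^\gamma\sigma^q$. Let $\Pi_q$ be the list of at most $N$ exceptional strings in Lemma 4.1(2), for type $q$ and the set $Z_q$.

Every string satisfies $\|f_\pi\|_\infty\le2/s$ and $\|f_\pi\|_1\le L$. Using (4.4) with $t=1$, we get
$$|f_\pi(y_j^q)|\le2N^{-\gamma},\qquad\sum_{j\in\mathcal J_0}|f_\pi(y_j^q)|\le C_1L.$$
So $\sum_jf_\pi(y_j^q)^2\le2C_1LN^{-\gamma}$. By Hoeffding's inequality, there are signs $\varepsilon_j$ such that the vectors $x^q=\sum_{j\in\mathcal J_0}\varepsilon_jy_j^q$ satisfy
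$$|f_\pi(x^q)|\le1\qquad(q\in[k],\ \pi\in\Pi_q).\tag{4.6}$$

Put $x=\sum_{j\in\mathcal J_0}\varepsilon_jy_j$. By (4.3) and (4.4),
$$\|x\|_\infty\le C_1,\qquad\|x^q\|_\infty\le C_1,\qquad\|x-x^q\|_\infty\le C_1t_q.$$
Let $f=\sum_ls_l^{-1}1_{S_l}$ be any functional of type $q$. Then $|f(x-x^q)|\le K^qC_1t_q=2C_1A/K$.

To estimate $f(x^q)$, let $l$ be the last index with $|S_l\cap Z_q|\ge s_l/L$. The terms after $l$ contribute at most $K^qC_1/L\le C_1$; if there is no such index, this bounds the whole sum. The term $l$ contributes at most $C_1$. Finally, $S_l\subset\Lambda_q(S_1,\dots,S_{l-1})$, so the string $(S_1,\dots,S_{l-1})$ is empty or belongs to $\Pi_q$. By (4.6), the terms before $l$ contribute at most $1$ together.

Since $A\ge K$, it follows that
$$\|x\|\le3C_1+2C_1A/K\le5C_1A/K.$$
Comparing with (4.5), the unconditional constant is at least $K/(10C_1)=\gamma K/60$. The theorem follows from (4.1). ∎

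*Remark 4.2:* Give $E$ the norm $\|\cdot\|_\infty$ instead. For a $\kappa$-unconditional sequence, Step 1 gives $T\le3\kappa^2L$. Since $|y_j|\ge1$, inequality (4.2) yields $\kappa^2\ge cm/(\sqrt n\log n)$. This is a weak form of the obstruction of [FJ], and it accounts for the polynomial growth of $u(n,n^\alpha)$ when $\alpha>1/2$.

The two proofs reach the cube root through the same count. By (4.2), the members of an unconditional sequence of length $m$ in $E$ typically have at most about $n/m^2$ significant coordinates. The coding rules out sequences whose members have substantially fewer than $m$. Section 3 uses sets of about $m$ points, and the two sizes agree when $m^3=n$.

## References

[AlM] N. Alon and V. D. Milman, *Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces*, Israel Journal of Mathematics **45** (1983), 265–280.

[AmM] D. Amir and V. D. Milman, *Unconditional and symmetric sets in $n$-dimensional normed spaces*, Israel Journal of Mathematics **37** (1980), 3–20.

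[Au] T. Austin, *Measure concentration and the weak Pinsker property*, Publications Mathématiques de l'IHÉS **128** (2018), 1–119.

[El] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probability Theory and Related Fields **176** (2020), 737–755.

[FJ] T. Figiel and W. B. Johnson, *Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant*, Israel Journal of Mathematics **37** (1980), 92–112.

[FKP] T. Figiel, S. Kwapień and A. Pełczyński, *Sharp estimates for the constants of local unconditional structure of Minkowski spaces*, Bulletin de l'Académie Polonaise des Sciences **25** (1977), 1221–1226.

[FLM] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Mathematica **139** (1977), 53–94.

[Go1] W. T. Gowers, *Symmetric block bases in finite-dimensional normed spaces*, Israel Journal of Mathematics **68** (1989), 193–219.

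[Go2] W. T. Gowers, *Symmetric block bases of sequences with large average growth*, Israel Journal of Mathematics **69** (1990), 129–151.

[Ka] B. S. Kashin, *Sections of some finite-dimensional sets and classes of smooth functions*, Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya **41** (1977), 334–351.

[KM] B. Klartag and S. Moshe, *A polynomial bound in Dvoretzky's theorem*, arXiv:2610.03204.

[KN] B. Klartag and T. Novikov, *A weak version of the $\varepsilon$-Dvoretzky conjecture for normed spaces*, arXiv:2206.13273.

[MR] B. Maurey and H. P. Rosenthal, *Normalized weakly null sequence with no unconditional subsequence*, Studia Mathematica **61** (1977), 77–98.

[MT] S. Mendelson and N. Tomczak-Jaegermann, *A subgaussian embedding theorem*, Israel Journal of Mathematics **164** (2008), 349–364.

[MS] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer, 1986.

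[Ta] M. Talagrand, *Are many small sets explicitly small?*, in *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010, pp. 13–36.
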